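\documentclass{article}
\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\T}{\mathbb T}
\newcommand{\He}{\mathrm H}
\newcommand{\td}{\,\mathrm d}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\AUC}{AUC}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
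\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Quadratic storage functions and passive linearizations\\ of sector-bounded and Lipschitz systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A passive linear time-varying (LTV) system always has a quadratic storage function. We study the opposite direction and ask which time-varying quadratic forms are storage functions of some system, and whether nonlinear systems produce more of them than linear ones.
We prove that a positive semidefinite matrix function $Q$ induces a storage function of an LTV system if and only if it is locally absolutely upper semicontinuous and an explicit function of $Q$ and $\dot Q$ is locally integrable. This function is the least possible norm of the state matrix. Nonlinear Carath\'eodory equations give no further forms.
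The criterion follows from a linearization theorem that requires no differentiability of the dynamics: if a solvable system in a norm-bounded sector has a storage function with a second-order expansion at the origin, then the quadratic term is a storage function of an LTV system in the same sector.
For real Lipschitz systems with an equilibrium at the origin and such a storage function, the LTV system can be selected from Clarke's generalized Jacobian. No regularity in time is assumed for the storage function.
Examples show that the sector theorem fails for two independent sectors and for storage functions that merely have a Lipschitz gradient.
\end{abstract}

\section{Introduction}

In dissipativity theory \cite{Wil72,HilM80} one usually starts from a system and looks for an energy functional. In modeling and in controller design the order is often reversed. An energy is prescribed, for example through variable stiffnesses or a desired Lyapunov function, and one looks for dynamics that do not generate it. If the energy depends on time and may degenerate, such dynamics need not exist.

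For linear time-varying (LTV) systems with measurable coefficients, Morandin and Hinsen \cite{MorH24} showed that passivity can always be certified by a quadratic form $\frac12x^\He Q(t)x$. They also found necessary conditions on $Q$: it is absolutely upper semicontinuous, its rank cannot grow, and it has a null space decomposition. By \cite[Theorem 5.7]{MorH24}, a given $Q$ belongs to some LTV system exactly when an absolutely continuous change of variables makes it decreasing. That change of variables is a fundamental matrix of the system one is looking for, so the statement does not provide a test. The related work \cite{CheGHMM24} connects $Q$ with Kalman--Yakubovich--Popov (KYP) inequalities and port-Hamiltonian representations, again for a given system.

This leaves two questions. Can one decide from $Q$ alone whether it induces a storage function? And, since quadratic energies suffice for linear dynamics, do linear dynamics suffice for quadratic energies?

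In this paper we answer both. A positive semidefinite $Q$ induces a storage function of an LTV system if and only if it is locally absolutely upper semicontinuous and
\begin{equation}\label{eq:gamma}
\gamma_Q(t)\coloneqq\sup_{\sigma>0}\ \lambda_+\Bigl(\sigma\bigl(\sigma^2I+Q(t)^2\bigr)^{-1}\dot Q(t)\Bigr)
\end{equation}
is locally integrable, where $\lambda_+$ is the positive part of the largest eigenvalue. In that case one linear system attains $\norm{A(t)}=\gamma_Q(t)$ at almost all times, and no system, linear or not, admits a smaller bound on $\norm{\dot x}/\norm{x}$.

More generally, we consider nonsmooth systems with inputs and outputs whose storage function has a second-order expansion at the origin. We show that the quadratic term is a storage function of an LTV system. If the nonlinear system lies in a norm-bounded sector, the linear one can be chosen in the same sector. If it is real and Lipschitz, the linear one can be chosen in its generalized Jacobian at the equilibrium. The structure theory of \cite{MorH24} therefore applies to the Hessians of these storage functions.

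For continuously differentiable systems with smooth storage, it is classical that the Jacobian linearization inherits dissipativity, see e.g.~\cite{Sch17}. The closest nonsmooth results that we know are time-invariant and concern stability. Without a bound on the control, a quadratic control Lyapunov function of a linear plant can be realized by linear feedback \cite{HolB80}, although this can fail for uncertain plants \cite{Pet85}. With a bound, a result of this kind for one saturated input is given in \cite{HuL02}. If switching between \emph{two} linear modes is quadratically stabilizing, then a convex combination of the modes is stable \cite{Fer96}. Our theorems allow any number of control channels under a Euclidean bound and, for continuous right-hand sides, any number of modes. They also allow measurable coefficients, and storage functions that jump or lose rank. The two finite-dimensional tools that we use are not new. One is an argument of Fuchs and Caves \cite{FucC95}, and the other is the integration by parts behind statistical linearization \cite{RobS90}.

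We proceed as follows. Section~\ref{sec:prelim} collects facts on semicontinuous matrix functions and matrix inequalities. In Section~\ref{sec:regularity} we show that the quadratic term of a storage function is automatically regular in time. Section~\ref{sec:sector} contains the linearization theorem for sectors, from which we deduce the criterion \eqref{eq:gamma} in Section~\ref{sec:criterion}. Lipschitz systems are treated in Section~\ref{sec:lipschitz}. Two measure-theoretic lemmas are deferred to the appendix.

\subsection{Notation}

The field $\K$ is $\R$ or $\C$, and $\T\subseteq\R$ is an open interval. We write $M^\He$ for the conjugate transpose, $\norm{\cdot}$ for the Euclidean and spectral norms, and $\norm{M}_1$ for the sum of the singular values. Hermitian matrices are compared in the Loewner order, and $\mathbf S^n_+$ is the cone of positive semidefinite matrices in $\K^{n,n}$. For $Q:\T\to\mathbf S^n_+$ we set $V_Q(t,x)\coloneqq\frac12x^\He Q(t)x$. Pairs of vectors such as $(x,u)$ are read as columns.

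\subsection{Setting}

An \emph{LTV system} is a system
\begin{equation}\label{eq:ltv}
\bmat{\dot x\\ y}=S(t)\bmat{x\\u},\qquad S=\bmat{A&B\\C&D},
\end{equation}
with $x(t)\in\K^n$ and $u(t),y(t)\in\K^m$, where, as in \cite{MorH24},
\begin{equation}\label{eq:classes}
A\in L^1_\loc,\qquad B,C\in L^2_\loc,\qquad D\in L^\infty_\loc .
\end{equation}
We allow $m=0$ and put $N\coloneqq n+m$. A function $V:\T\times\K^n\to[0,\infty)$ with $V(t,0)=0$ is a \emph{storage function} if
\begin{equation}\label{eq:diss}
V\bigl(t,x(t)\bigr)-V\bigl(s,x(s)\bigr)\le\int_s^t\re\bigl(u(r)^\He y(r)\bigr)\td r
\end{equation}
for all $s\le t$ and all solutions. A system with a storage function is \emph{passive}.

To include discontinuous and multivalued laws, we write nonlinear systems as inclusions
\begin{equation}\label{eq:incl}
(\dot x,y)\in\Phi(t,w),\qquad w=(x,u),
\end{equation}
with sets $\Phi(t,w)\subseteq\K^N$, which are empty where the system is not defined. A solution on $[s,t]$ consists of $x\in W^{1,1}$ and $u,y\in L^2$ satisfying \eqref{eq:incl} almost everywhere. We assume that there is $\ell\in L^1_\loc(\T)$ with
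\begin{equation}\label{eq:growth}
\norm{z}\le\ell(t)\norm{w}\qquad\text{for all }z\in\Phi(t,w).
\end{equation}
We will need the dissipation inequality only along some of the solutions.

\begin{definition}\label{def:weak}
A function $V:\T\times\K^n\to[0,\infty)$ with $V(t,0)=0$ is a \emph{weak storage function} of \eqref{eq:incl} if, for all $s<t$ in $\T$ and all sufficiently small $(x_0,u_0)$, there is a solution on $[s,t]$ with $x(s)=x_0$ and $u\equiv u_0$ for which \eqref{eq:diss} holds. We say that $V$ has \emph{quadratic part} $Q:\T\to\mathbf S^n_+$ if, for each fixed $t\in\T$,
\[
V(t,x)=V_Q(t,x)+o(\norm{x}^2)\qquad\text{as }x\to0 .
\]
\end{definition}

\noindent Every storage function is a weak one, provided that the system is \emph{solvable}, in the sense that solutions on $[s,t]$ exist for all small initial states and small constant inputs. A quadratic part exists whenever $V(t,\cdot)$ is twice differentiable at the origin and $\K=\R$. Neither the expansion nor $V$ itself is subject to any uniformity or measurability in $t$.

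\section{Preliminaries}\label{sec:prelim}

\subsection{Absolutely upper semicontinuous matrix functions}

A Hermitian matrix function $Q$ on $\T$ is \emph{locally absolutely upper semicontinuous}, in short $Q\in\AUC_\loc$, if on each compact subinterval there is a Hermitian $G\in L^1$ with $Q(t)-Q(s)\le\int_s^tG\td r$ for all $s\le t$. We use the following properties from \cite[Theorem 2.4 and Lemma 2.8]{MorH24}.
\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} If $Q\in\AUC_\loc$, then $Q$ is locally of bounded variation, its derivative exists almost everywhere and lies in $L^1_\loc$, and $Q(t)-Q(s)\le\int_s^t\dot Q\td r$ for all $s\le t$.
\item\label{P2} If $Q\in\AUC_\loc$ and $X\in W^{1,1}_\loc(\T,\K^{n,k})$, then $X^\He QX\in\AUC_\loc$.
\end{enumerate}
For $Q:\T\to\mathbf S_+^n$ and $S\in\K^{N,N}$ we define
\[
P(t)\coloneqq\bmat{Q(t)&0\\0&-I_m},\qquad
\mathcal K_Q(t,S)\coloneqq\bmat{\dot Q(t)&0\\0&0}+P(t)S+S^\He P(t),
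\]
the latter wherever $\dot Q(t)$ exists. Then $\mathcal K_Q\le0$ is the KYP inequality. It implies passivity also when $Q$ is not absolutely continuous, cf.~\cite{CheGHMM24}.

\begin{lemma}\label{lem:kyp}
Let $Q\in\AUC_\loc(\T,\mathbf S^n_+)$ and let $S$ satisfy \eqref{eq:classes}. If $\mathcal K_Q(t,S(t))\le0$ for a.e.~$t$, then $V_Q$ is a storage function of \eqref{eq:ltv}.
\end{lemma}

\begin{proof}
Along a solution, $e\coloneqq\frac12x^\He Qx$ lies in $\AUC_\loc$ by \ref{P2}. Almost everywhere, the product rule gives $\dot e-\re(u^\He y)=\frac12w^\He\mathcal K_Q(t,S)w\le0$. Now \eqref{eq:diss} follows from \ref{P1} applied to $e$.
\end{proof}

\subsection{A matrix inequality with a norm constraint}

Both linearization theorems construct their matrices by convex duality, in the following form.

\begin{lemma}\label{lem:minimax}
Let $\mathcal M$ be a nonempty compact convex set of Hermitian matrices. If for every $Y>0$ there is $M\in\mathcal M$ with $\tr(YM)\le0$, then $\mathcal M$ contains a negative semidefinite matrix.
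\end{lemma}

\begin{proof}
By compactness, the assumption extends to all $Y\ge0$. With $Y$ ranging over the positive semidefinite matrices of trace one, the minimax theorem gives
\[
\min_{M\in\mathcal M}\lambda_{\max}(M)=\min_{M\in\mathcal M}\max_Y\tr(YM)=\max_Y\min_{M\in\mathcal M}\tr(YM)\le0.\qedhere
\]
\end{proof}

\noindent The next lemma is a projection lemma \cite{GahA94} with a prescribed norm bound, and the existential counterpart of Petersen's lemma \cite{Pet87}. It can also be deduced from the representation of matrix polynomials that are nonnegative on a half-line \cite{DetS02}. We give a short proof, in which the choice of basis is the one from \cite{FucC95}.

\begin{lemma}\label{lem:matrix}
Let $M\in\K^{N,N}$ be Hermitian, $G\in\K^{p,N}$, and $F\in\K^{q,N}$. Then the following statements are equivalent:
\begin{enumerate}[label=\rm(\roman*)]
\item $w^\He Mw\le2\norm{Gw}\norm{Fw}$ for all $w\in\K^N$.
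\item $M\le\sigma F^\He F+\sigma^{-1}G^\He G$ for all $\sigma>0$.
\item There is $\Delta\in\K^{p,q}$ with $\norm\Delta\le1$ and $M+G^\He\Delta F+F^\He\Delta^\He G\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Statements (i) and (ii) are equivalent because $2\alpha\beta=\inf_{\sigma>0}(\sigma\alpha^2+\sigma^{-1}\beta^2)$ for $\alpha,\beta\ge0$. The Cauchy--Schwarz inequality shows that (iii) implies (i).

Assume (i), and let $Y>0$, $L\coloneqq Y^{1/2}$, and $\varepsilon>0$. Define the positive definite matrices
\[
U\coloneqq LF^\He FL+\varepsilon I,\qquad W\coloneqq LG^\He GL+\varepsilon I,\qquad
T\coloneqq U^{-1/2}\bigl(U^{1/2}WU^{1/2}\bigr)^{1/2}U^{-1/2},
\]
so that $TUT=W$. Let $e_1,\dots,e_N$ be orthonormal eigenvectors of $T$ with eigenvalues $\tau_k>0$. Then $e_k^\He We_k=\tau_k^2\,e_k^\He Ue_k$, and (i) applied to the vectors $Le_k$ yields
\begin{align*}
\tr(YM)=\sum_k(Le_k)^\He M(Le_k)
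&\le2\sum_k\bigl(e_k^\He We_k\bigr)^{1/2}\bigl(e_k^\He Ue_k\bigr)^{1/2}\\
&=2\sum_k\tau_k\,e_k^\He Ue_k=2\tr(TU)=2\tr\Bigl(\bigl(U^{1/2}WU^{1/2}\bigr)^{1/2}\Bigr).
\end{align*}
For $\varepsilon=0$, the matrix $U^{1/2}WU^{1/2}$ has the same nonzero eigenvalues as $(FL)W(FL)^\He=(FYG^\He)(FYG^\He)^\He$. Letting $\varepsilon\to0$, we obtain $\tr(YM)\le2\norm{FYG^\He}_1$.

A singular value decomposition provides $\Delta$ with $\norm\Delta\le1$ and $\tr(\Delta FYG^\He)=-\norm{FYG^\He}_1$. For this $\Delta$ we have $\tr\bigl(Y(M+G^\He\Delta F+F^\He\Delta^\He G)\bigr)\le0$. Since $Y>0$ was arbitrary, Lemma~\ref{lem:minimax} gives (iii).
\end{proof}

\section{Regularity of the quadratic part}\label{sec:regularity}

Since $V$ has no regularity in time, we cannot differentiate the dissipation inequality. We therefore fix two times and first let the amplitude of the solution tend to zero. For $s<t$ we write
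\[
\eta(s,t)\coloneqq\exp\Bigl(\int_s^t\ell\td r\Bigr)-1 .
\]

\begin{lemma}\label{lem:blowup}
Suppose that \eqref{eq:growth} holds and that $V$ is a weak storage function of \eqref{eq:incl} with quadratic part $Q$. Let $s<t$ and $w_0=(x_0,u_0)\in\K^N$. Then for all small $\lambda>0$ there are functions $w_\lambda=(x_\lambda,u_0)$ and $z_\lambda=(\dot x_\lambda,y_\lambda)$ on $[s,t]$ such that $x_\lambda(s)=x_0$,
\begin{equation}\label{eq:close}
\lambda z_\lambda(r)\in\Phi\bigl(r,\lambda w_\lambda(r)\bigr)\ \text{ a.e.},\qquad
\max_{r\in[s,t]}\norm{w_\lambda(r)-w_0}\le\eta(s,t)\norm{w_0},
\end{equation}
and
\begin{equation}\label{eq:twopoint}
\frac12x_0^\He\bigl(Q(t)-Q(s)\bigr)x_0+\limsup_{\lambda\to0^+}\int_s^t\re\bigl(w_0^\He P(t)z_\lambda(r)\bigr)\td r\le0 .
\end{equation}
\end{lemma}

\begin{proof}
Take the solution that Definition~\ref{def:weak} provides for the data $\lambda w_0$, and divide it by $\lambda$. By \eqref{eq:growth} we have $\norm{\dot x_\lambda}\le\ell\,(\norm{w_0}+\norm{x_\lambda-x_0})$, so Gr\"onwall's inequality gives \eqref{eq:close}.

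In particular, $x_\lambda(t)$ stays bounded as $\lambda\to0$. Dividing \eqref{eq:diss} by $\lambda^2$ and expanding $V$ at the two times $s$ and $t$, we get
\[
V_Q\bigl(t,x_\lambda(t)\bigr)-V_Q(s,x_0)\le\int_s^t\re(u_0^\He y_\lambda)\td r+o(1).
\]
Since $V_Q(t,\cdot)$ is convex, we also have
\[
V_Q\bigl(t,x_\lambda(t)\bigr)\ge V_Q(t,x_0)+\int_s^t\re\bigl(x_0^\He Q(t)\dot x_\lambda\bigr)\td r .
\]
Together these two inequalities give \eqref{eq:twopoint}.
\end{proof}

\noindent As a first consequence, the regularity result \cite[Theorem 3.2]{MorH24} does not depend on linearity.

\begin{theorem}\label{thm:auc}
Suppose that \eqref{eq:growth} holds and that $Q$ is the quadratic part of a weak storage function of \eqref{eq:incl}. Then $Q\in\AUC_\loc(\T,\mathbf S^n_+)$.
\end{theorem}

\begin{proof}
For $u_0=0$, the integral in \eqref{eq:twopoint} equals $\re\bigl(x_0^\He Q(t)(x_\lambda(t)-x_0)\bigr)$. With \eqref{eq:close} we obtain
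\begin{equation}\label{eq:aucbound}
Q(t)-Q(s)\le2\eta(s,t)\norm{Q(t)}\,I .
\end{equation}
Since $Q(t)\ge0$, it follows that $\norm{Q(t)}\le2\norm{Q(s)}$ whenever $\eta(s,t)\le\frac14$. A compact interval can be split into finitely many intervals with this property, so $Q$ is bounded on it. On the same interval, $\eta(s,t)$ is at most a constant multiple of $\int_s^t\ell\td r$. Hence \eqref{eq:aucbound} gives $Q(t)-Q(s)\le c\int_s^t\ell\td r\cdot I$ for some constant $c$.
\end{proof}

\section{Linearization inside a sector}\label{sec:sector}

Let $S_0$ satisfy \eqref{eq:classes}, and let
\[
E=\bmat{E_1\\E_2}:\T\to\K^{N,p},\qquad F=\bmat{F_1&F_2}:\T\to\K^{q,N}
\]
be partitioned according to $N=n+m$, with $E_1,F_1\in L^2_\loc$ and $E_2,F_2\in L^\infty_\loc$. The associated \emph{sector} is the inclusion given by
\begin{equation}\label{eq:sector}
\Phi(t,w)=\bigl\{S_0(t)w+E(t)v\ \big|\ v\in\K^p,\ \norm v\le\norm{F(t)w}\bigr\}.
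\end{equation}
It satisfies \eqref{eq:growth} with $\ell=\norm{S_0}+\norm E\norm F$. A weak storage function of any system whose right-hand side is contained in \eqref{eq:sector} is also a weak storage function of the sector.

The \emph{linear members} of the sector are the systems \eqref{eq:ltv} with $S=S_0+E\Delta F$, where $\Delta:\T\to\K^{p,q}$ is measurable and $\norm{\Delta(t)}\le1$. They satisfy \eqref{eq:classes} by H\"older's inequality.

\begin{theorem}\label{thm:sector}
Let $Q:\T\to\mathbf S^n_+$. Then the following statements are equivalent:
\begin{enumerate}[label=\rm(\roman*)]
\item $Q$ is the quadratic part of a weak storage function of the sector \eqref{eq:sector}.
\item $Q\in\AUC_\loc$, and for a.e.~$t\in\T$ it holds that
\[
\mathcal K_Q\bigl(t,S_0(t)\bigr)\le\sigma F(t)^\He F(t)+\sigma^{-1}P(t)E(t)E(t)^\He P(t)\qquad\text{for all }\sigma>0 .
\]
\item Some linear member of the sector is passive with storage function $V_Q$.
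\end{enumerate}
\end{theorem}

\begin{proof}
\begin{description}
\item[\rm(i)$\Rightarrow$(ii)]
We have $Q\in\AUC_\loc$ by Theorem~\ref{thm:auc}. For $\xi,w\in\K^N$ put
\[
k(r,\xi,w)\coloneqq\re\bigl(\xi^\He S_0(r)w\bigr)-\norm{E(r)^\He\xi}\,\norm{F(r)w}.
\]
Then $\re(\xi^\He z)\ge k(r,\xi,w)$ for all $z\in\Phi(r,w)$, and
\[
\abs{k(r,\xi,w)-k(r,\xi',w')}\le\ell(r)\bigl(\norm{\xi-\xi'}\norm w+\norm{\xi'}\norm{w-w'}\bigr).
\]
The sector is positively homogeneous in $w$, so in Lemma~\ref{lem:blowup} we have $z_\lambda\in\Phi(r,w_\lambda)$. With $\xi\coloneqq P(t)w_0$, we deduce from \eqref{eq:close} and \eqref{eq:twopoint} that
\begin{equation}\label{eq:sectorint}
\frac12x_0^\He\bigl(Q(t)-Q(s)\bigr)x_0+\int_s^tk(r,\xi,w_0)\td r\le\norm\xi\norm{w_0}\,\eta(s,t)\int_s^t\ell\td r
\end{equation}
for all $s<t$ and $w_0\in\K^N$.

Let $t$ be a point at which $Q$ is differentiable and the conclusion of Lemma~\ref{lem:lebesgue} holds for $k$. Almost every $t$ is of this kind. Dividing \eqref{eq:sectorint} by $t-s$ and letting $s\to t^-$, we obtain $\frac12x_0^\He\dot Q(t)x_0+k(t,P(t)w_0,w_0)\le0$, that is,
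\[
w_0^\He\mathcal K_Q\bigl(t,S_0(t)\bigr)w_0\le2\norm{E(t)^\He P(t)w_0}\,\norm{F(t)w_0}\qquad\text{for all }w_0\in\K^N .
\]
Lemma~\ref{lem:matrix} with $G=E^\He P$ now gives (ii).

\item[\rm(ii)$\Rightarrow$(iii)]
By Lemma~\ref{lem:matrix}, for a.e.~$t$ there is $\Delta$ with $\norm\Delta\le1$ and
\[
\mathcal K_Q(t,S_0+E\Delta F)=\mathcal K_Q(t,S_0)+PE\Delta F+F^\He\Delta^\He E^\He P\le0 .
\]
By Lemma~\ref{lem:selection} we can choose $\Delta$ measurable in $t$, and we conclude with Lemma~\ref{lem:kyp}.

\item[\rm(iii)$\Rightarrow$(i)]
Solutions of a linear member exist for all data and solve the inclusion. Hence $V_Q$ itself is a weak storage function of the sector.\qedhere
\end{description}
\end{proof}

\begin{remark}
One can read $v$ in \eqref{eq:sector} as a control input and, if $F_2=0$, read $F_1x$ as a measurement. In (i) the control may use the full state and the future, and it is only required to satisfy $\norm v\le\norm{F_1x}$. In (iii) it is a static linear output feedback $v=\Delta(t)F_1(t)x$ with the same bound. If $S_0,E,F$, and $Q$ are constant, then so is the inequality for $\Delta$, and $\Delta$ can be chosen constant.
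\end{remark}

\noindent We close the section with two examples, both with $\K=\R$ and $\T=\R$, that mark the limits of Theorem~\ref{thm:sector}. In both we use polar coordinates $x=\varrho\,(\cos\theta,\sin\theta)$. The first shows that one sector cannot be replaced by two.

\begin{example}\label{ex:two}
Let $m=0$ and consider
\[
\dot x=\Bigl(\tfrac12I+\delta_1N_1+\delta_2N_2\Bigr)x,\qquad
N_1=\bmat{0&1\\0&0},\quad N_2=\frac12\bmat{1&-1\\1&-1},\qquad\abs{\delta_1},\abs{\delta_2}\le1 .
\]
Since $N_1$ and $N_2$ have rank one, each of the two terms ranges over a sector with $p=q=1$. We have $2x^\top N_1x=\varrho^2\sin2\theta$ and $2x^\top N_2x=\varrho^2\cos2\theta$. The choice $\delta_1=-\sin2\theta$, $\delta_2=-\cos2\theta$ therefore gives a Lipschitz vector field that conserves $\norm x^2$. If instead $\delta_1$ and $\delta_2$ depend only on $t$, then the system matrix has trace one. The flow then expands area, so $\frac12\norm x^2$ is not a storage function.
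\end{example}

\noindent The second example shows that, without a quadratic part, a sector can contain a passive system while none of its linear members has any storage function.

\begin{example}\label{ex:c11}
Let $\omega(\theta)\coloneqq1+\cos^3\theta\sin\theta\ge\frac12$, and let $\mu>0$ be the mean of $\cos^2\theta\sin^2\theta$ over one period with respect to the weight $1/\omega$. For $d>0$ and $n=m=2$, consider
\[
\dot x=\bmat{\mu/2&1\\-1&\mu/2}x+\bmat{0\\1}v+u,\qquad y=x+du,\qquad\abs v\le\tfrac12\abs{x_1}.
\]
The Lipschitz function $v=-x_1^2x_2/\norm x^2$ lies in this sector. For $u=0$ it gives
\[
\dot\varrho=\bigl(\tfrac\mu2-\cos^2\theta\sin^2\theta\bigr)\varrho,\qquad\dot\theta=-\omega(\theta).
\]
By the choice of $\mu$, there is a smooth $2\pi$-periodic function $g$ with $g'=2(\mu-\cos^2\theta\sin^2\theta)/\omega$. The function $V(x)\coloneqq\varrho^2e^{g(\theta)}$ is positive definite, homogeneous of degree two, and smooth outside the origin, so its gradient is Lipschitz. Along solutions,
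\[
\dot V=-\mu V+\nabla V^\top u\le x^\top u+d\norm u^2=y^\top u,
\]
provided that $d$ is large enough. Thus the nonlinear system is passive.

Suppose that a linear member, given by $v=\frac12\Delta(t)x_1$, were passive. Apply the input $u=-\kappa x$ with $0<\kappa<\min\{\mu/2,1/d\}$. Then $y^\top u=-\kappa(1-d\kappa)\norm x^2$, so \eqref{eq:diss} and the nonnegativity of the storage function force every closed-loop solution to lie in $L^2(0,\infty)$. The determinant of a $2\times2$ fundamental matrix is then integrable on $(0,\infty)$. By Liouville's formula it is a nonzero multiple of $e^{(\mu-2\kappa)t}$, which is a contradiction.
\end{example}

\section{Characterization of quadratic storage functions}\label{sec:criterion}

We return to the question of which $Q$ induce a storage function. For $Q\in\AUC_\loc(\T,\mathbf S^n_+)$, the number $\gamma_Q(t)\in[0,\infty]$ from \eqref{eq:gamma} is defined almost everywhere. It is the least $c\ge0$ such that
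\[
\dot Q(t)\le c\,\bigl(\sigma I+\sigma^{-1}Q(t)^2\bigr)\qquad\text{for all }\sigma>0,
\]
and it is infinite if there is no such $c$. Since the supremum in \eqref{eq:gamma} can be restricted to rational $\sigma$, the function $\gamma_Q$ is measurable.

\begin{theorem}\label{thm:gain}
Let $Q:\T\to\mathbf S^n_+$ and let $a\in L^1_\loc(\T)$ be nonnegative. Then the following statements are equivalent:
\begin{enumerate}[label=\rm(\roman*)]
\item $V_Q$ is a storage function of a system $\dot x=A(t)x$ with $A$ measurable and $\norm{A}\le a$ a.e.
\item $Q$ is the quadratic part of a weak storage function of the inclusion $\norm{\dot x}\le a(t)\norm x$.
\item $Q\in\AUC_\loc$ and $\gamma_Q\le a$ a.e.
\item $Q$ is measurable and locally bounded, and for all $s\le t$ and $\sigma>0$ it holds that
\[
Q(t)-Q(s)\le\int_s^ta(r)\bigl(\sigma I+\sigma^{-1}Q(r)^2\bigr)\td r .
\]
\end{enumerate}
\end{theorem}

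\begin{proof}
The equivalence of (i), (ii), and (iii) is Theorem~\ref{thm:sector} with $m=0$, $S_0=0$, and $E=F=\sqrt a\,I$. Statement (iv) follows from (iii) by \ref{P1}. Conversely, (iv) with $\sigma=1$ shows that $Q\in\AUC_\loc$. Differentiating (iv) at the common Lebesgue points of $a$ and $aQ^2$ where $\dot Q$ exists, we obtain $\gamma_Q\le a$ a.e.
\end{proof}

\noindent Leaving the bound $a$ free, we arrive at the announced criterion. By a \emph{Carath\'eodory equation} we mean $\dot x=f(t,x)$ on $\T\times\K^n$, where $f$ is measurable in $t$, continuous in $x$, and bounded on each bounded set of states by a function in $L^1_\loc(\T)$. No growth condition at the origin is imposed.

\begin{theorem}\label{thm:criterion}
Let $Q:\T\to\mathbf S^n_+$. Then the following statements are equivalent:
\begin{enumerate}[label=\rm(\roman*)]
\item $V_Q$ is a storage function of some LTV system \eqref{eq:ltv}.
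\item $V_Q$ is nonincreasing along all solutions of some Carath\'eodory equation.
\item $Q$ is the quadratic part of a weak storage function of some system \eqref{eq:incl} satisfying \eqref{eq:growth}.
\item $Q\in\AUC_\loc$ and $\gamma_Q\in L^1_\loc(\T)$.
\end{enumerate}
In this case, every system as in (i) satisfies $\norm{A}\ge\gamma_Q$ a.e., and there is one with $\norm A=\gamma_Q$ a.e.
\end{theorem}

\begin{proof}
\begin{description}
\item[\rm(i)$\Rightarrow$(ii)] Set $u=0$.
\item[\rm(ii)$\Rightarrow$(iii)] Let $b\in L^1_\loc(\T)$ satisfy $\norm{f(t,x)}\le b(t)$ for $\norm x\le2$. If $\int_s^tb\td r\le\frac12$, then from every unit vector there starts a solution on $[s,t]$ with $\frac12\le\norm x\le\frac32$, and it satisfies $\norm{\dot x}\le2b\norm x$. This bound and the monotonicity of $V_Q$ are preserved when such curves are multiplied by nonnegative constants and concatenated. Hence $V_Q$ is a weak storage function of the inclusion $\norm{\dot x}\le2b\norm x$.
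\item[\rm(iii)$\Rightarrow$(iv)] The solutions with $u_0=0$ show that Theorem~\ref{thm:gain}(ii) holds with $a=\ell$.
\item[\rm(iv)$\Rightarrow$(i)] Apply Theorem~\ref{thm:gain} with $a=\gamma_Q$, and take $B$, $C$, and $D$ equal to zero.
\end{description}
The last step gives a system with $\norm A\le\gamma_Q$ a.e. For any system as in (i), Theorem~\ref{thm:gain} with $a=\norm A$ gives $\gamma_Q\le\norm A$ a.e.
\end{proof}

\noindent In particular, the null space decomposition carries over to nonlinear systems.

\begin{corollary}\label{cor:nsd}
Let $Q$ be the quadratic part of a weak storage function of a system \eqref{eq:incl} satisfying \eqref{eq:growth}. Then $\rank Q(t)$ is nonincreasing, and there is a pointwise unitary $U\in W^{1,1}_\loc(\T,\C^{n,n})$ such that $U(t)^\He Q(t)U(t)=\diag(Q_{11}(t),0)$ for all $t$, where $Q_{11}(t)>0$ has size $\rank Q(t)$.
\end{corollary}

\begin{proof}
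By Theorem~\ref{thm:criterion}, $V_Q$ is a storage function of an LTV system. If $\K=\R$, this remains true for complex solutions, by splitting them into real and imaginary parts. For such $Q$ the assertion is \cite[Theorem 5.4]{MorH24}.
\end{proof}

\noindent For a positive scalar function $q$ we have $\gamma_q=\dot q_+/(2q)$, where $\dot q_+\coloneqq\max\{\dot q,0\}$. Membership in $\AUC_\loc$ can be tested on the scalar functions $x^\He Q(\cdot)x$ by \cite[Theorem 2.4]{MorH24}, and one might expect the same of the property of being a storage function. The following example shows that neither these functions nor the eigenvalues of $Q$ suffice.

\begin{example}\label{ex:spiral}
Let $\T=(-1,1)$. For $t<0$ put $\tau\coloneqq-1/t\in(1,\infty)$, $\psi\coloneqq\tau+\log\tau$, and
\[
Q(t)\coloneqq e^{-\tau}\bigl(\sqrt2\,I+R(\psi)\bigr),\qquad R(\psi)\coloneqq\bmat{\cos\psi&\sin\psi\\ \sin\psi&-\cos\psi}.
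\]
For $t\ge0$ put $Q(t)\coloneqq0$. Then $Q$ is infinitely differentiable, its eigenvalues $e^{-\tau}(\sqrt2\pm1)$ decrease to zero, and the conclusion of Corollary~\ref{cor:nsd} holds with $U=I$. Denoting by a prime the derivative with respect to $\tau$, we have
\[
Q'=e^{-\tau}\bigl(\nu R(\theta)-\sqrt2\,I\bigr),\qquad\nu\coloneqq\sqrt{1+(\psi')^2},\qquad\theta\coloneqq\psi+\pi-\arctan\psi' .
\]
From $\psi'=1+1/\tau$ we get $\frac1{2\tau}\le\nu-\sqrt2\le\frac1\tau$ and $1\le\theta'\le3$.

The largest eigenvalue of $Q'$ is at least $e^{-\tau}/(2\tau)$, while $\sigma I+\sigma^{-1}Q^2\le7e^{-\tau}I$ for $\sigma=e^{-\tau}$. Therefore
\[
\int_{-1/2}^0\gamma_Q\td t\ge\int_2^\infty\frac{\mathrm d\tau}{14\,\tau}=\infty,
\]
and none of the statements of Theorem~\ref{thm:criterion} holds.

Now fix a unit vector $x$ and let $q\coloneqq x^\He Qx$. There are $c\in[0,1]$ and $\theta_0\in\R$ with $x^\He R(\theta)x=c\cos(\theta-\theta_0)$, hence
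\[
\frac{q'_+}{q}\le\frac{\bigl(\nu\cos(\theta-\theta_0)-\sqrt2\bigr)_+}{\sqrt2-1}.
\]
For $\tau\in[j,j+1]$, the numerator is at most $1/j$ and vanishes unless $\cos(\theta-\theta_0)>1-1/j$. The latter happens on a set of measure $O(j^{-1/2})$. Summing over $j$, we see that $\int_{-1}^0\dot q_+/q\td t$ is finite, with a bound independent of $x$. Thus each $q$ induces a storage function of a scalar LTV system, namely the one with coefficient $-\dot q_+/(2q)$ for $t<0$ and zero afterwards.
\end{example}

\section{Linearization of Lipschitz systems}\label{sec:lipschitz}

Example~\ref{ex:two} shows that structured bounds on the \emph{values} of a nonlinearity need not be inherited by a passive linear system. In this section we prove that all closed convex constraints on its \emph{derivatives} are inherited.

Let $\K=\R$, let $\mathcal B\subseteq\R^N$ be an open ball centered at the origin, and consider
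\begin{equation}\label{eq:lip}
\dot x=f(t,x,u),\qquad y=h(t,x,u),
\end{equation}
where $\varphi\coloneqq(f,h):\T\times\mathcal B\to\R^N$ is measurable in $t$ and satisfies $\varphi(t,0)=0$ and
\begin{equation}\label{eq:lipbounds}
\begin{split}
\norm{f(t,x,u)-f(t,x',u')}&\le a(t)\norm{x-x'}+b(t)\norm{u-u'},\\
\norm{h(t,x,u)-h(t,x',u')}&\le b(t)\norm{x-x'}+d(t)\norm{u-u'},
\end{split}
\end{equation}
with nonnegative $a\in L^1_\loc$, $b\in L^2_\loc$, and $d\in L^\infty_\loc$. Then $\varphi(t,\cdot)$ is Lipschitz with constant $\ell\coloneqq a+2b+d$, so \eqref{eq:growth} holds and the system is solvable.

We denote by $\mathrm D\varphi(t,w)$ the Jacobian with respect to $w$, which exists for a.e.~$w$ by Rademacher's theorem. Clarke's \emph{generalized Jacobian} $\partial\varphi(t,0)$ is the convex hull of all limits of $\mathrm D\varphi(t,w_j)$ with $w_j\to0$, see \cite[Section 2.6]{Cla83}. Equivalently, it is the intersection over $\rho>0$ of the closed convex hulls of the Jacobians on $\{\norm w<\rho\}$. By \eqref{eq:lipbounds}, every measurable selection of $\partial\varphi(\cdot,0)$ satisfies \eqref{eq:classes}.

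The link between values and derivatives is the following compactly supported version of the Gaussian identity used in statistical linearization \cite{RobS90}.

\begin{lemma}\label{lem:average}
Let $Y>0$, $\Omega\coloneqq\{w\in\R^N\mid w^\top Y^{-1}w<1\}$, and $\beta(w)\coloneqq\frac12(1-w^\top Y^{-1}w)$. Let $\mu$ be the multiple of the Lebesgue measure on $\Omega$ for which $\int\beta\td\mu=1$. Then every Lipschitz map $\chi:\Omega\to\R^N$ satisfies
\[
\int\chi(w)w^\top\td\mu=JY,\qquad\text{where }J\coloneqq\int\mathrm D\chi(w)\,\beta(w)\td\mu .
\]
In particular, $\int ww^\top\td\mu=Y$.
\end{lemma}

\begin{proof}
The map $\beta\chi$ is Lipschitz and vanishes on the boundary of $\Omega$, so its Jacobian $\beta\,\mathrm D\chi-\chi w^\top Y^{-1}$ has integral zero. The last statement is the case $\chi(w)=w$.
\end{proof}

\begin{theorem}\label{thm:lipschitz}
Suppose that the system \eqref{eq:lip}, with $\varphi(t,0)=0$ and \eqref{eq:lipbounds}, has a weak storage function with quadratic part $Q$. Then there is a measurable matrix function $S$ with $S(t)\in\partial\varphi(t,0)$ for a.e.~$t$ such that the LTV system \eqref{eq:ltv} is passive with storage function $V_Q$.
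\end{theorem}

\begin{proof}
By Theorem~\ref{thm:auc} we have $Q\in\AUC_\loc$. For small $\rho>0$, let $\mathcal D_\rho(t)$ be the closed convex hull of the essential range of $\mathrm D\varphi(t,\cdot)$ on $\{\norm w<\rho\}$. These sets are nonempty, compact, and nested. Hence $\mathcal D(t)\coloneqq\bigcap_\rho\mathcal D_\rho(t)$ is a nonempty compact convex subset of $\partial\varphi(t,0)$. For $Z\in\R^{N,N}$ define
\[
k_\rho(t,Z)\coloneqq\essinf_{\norm w<\rho}\tr\bigl(Z\,\mathrm D\varphi(t,w)\bigr),\qquad
k(t,Z)\coloneqq\lim_{\rho\to0^+}k_\rho(t,Z)=\min_{S\in\mathcal D(t)}\tr(ZS).
\]
As a limit of difference quotients, $\mathrm D\varphi$ is jointly measurable, so $k_\rho$ and $k$ are measurable in $t$ by Fubini's theorem. Both vanish at $Z=0$ and are Lipschitz in $Z$ with constant $\ell(t)$ with respect to $\norm{\cdot}_1$. In the Frobenius norm, $\dist(S,\mathcal D(t))$ is the supremum of $k(t,Z)-\tr(ZS)$ over the unit ball, so it is also measurable in $t$.

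Fix $s<t$ and $Y>0$, and abbreviate
\[
\varphi_\lambda(r,w)\coloneqq\lambda^{-1}\varphi(r,\lambda w),\qquad
\varepsilon(s,t)\coloneqq\norm{P(t)}\,\eta(s,t)\int_s^t\ell\td r .
\]
In Lemma~\ref{lem:blowup} we have $z_\lambda=\varphi_\lambda(r,w_\lambda)$, so $\norm{z_\lambda-\varphi_\lambda(r,w_0)}\le\ell(r)\eta(s,t)\norm{w_0}$ by \eqref{eq:close}. Thus \eqref{eq:twopoint} implies that every $w=(x,u)\in\R^N$ satisfies
\begin{equation}\label{eq:lippoint}
\frac12x^\top\bigl(Q(t)-Q(s)\bigr)x+\limsup_{\lambda\to0^+}H_\lambda(w)\le\varepsilon(s,t)\norm w^2,
\end{equation}
where $H_\lambda(w)\coloneqq\int_s^tw^\top P(t)\varphi_\lambda(r,w)\td r$.

We now average \eqref{eq:lippoint} with the measure $\mu$ from Lemma~\ref{lem:average}. Fix $\rho$, and let $\lambda$ be so small that $\lambda\Omega\subseteq\{\norm w<\rho\}$. Since $\mathrm D\varphi_\lambda(r,w)=\mathrm D\varphi(r,\lambda w)$ and $\beta\td\mu$ is a probability measure, that lemma gives
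\[
\int H_\lambda\td\mu=\int_s^t\!\int\tr\bigl(YP(t)\,\mathrm D\varphi(r,\lambda w)\bigr)\beta(w)\td\mu\td r\ge\int_s^tk_\rho\bigl(r,YP(t)\bigr)\td r .
\]
The functions $H_\lambda$ are continuous and uniformly bounded on $\Omega$. Along a sequence $\lambda\to0^+$, Fatou's lemma therefore gives $\limsup\int H_\lambda\td\mu\le\int\limsup H_\lambda\td\mu$. We combine this with \eqref{eq:lippoint} and $\int ww^\top\td\mu=Y$, and let $\rho\to0^+$ by dominated convergence, to obtain
\[
\frac12\tr\Bigl(Y\diag\bigl(Q(t)-Q(s),0\bigr)\Bigr)+\int_s^tk\bigl(r,YP(t)\bigr)\td r\le\varepsilon(s,t)\tr Y .
\]

This holds for all $s<t$ and $Y>0$. Let $t$ be a point at which $Q$ is differentiable and the conclusion of Lemma~\ref{lem:lebesgue} holds for $k$. Dividing by $t-s$ and letting $s\to t^-$, we find that
\[
\min_{S\in\mathcal D(t)}\tr\bigl(Y\mathcal K_Q(t,S)\bigr)=\tr\Bigl(Y\diag\bigl(\dot Q(t),0\bigr)\Bigr)+2k\bigl(t,YP(t)\bigr)\le0\qquad\text{for all }Y>0 .
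\]
By Lemma~\ref{lem:minimax}, for a.e.~$t$ there is $S\in\mathcal D(t)$ with $\mathcal K_Q(t,S)\le0$. Lemma~\ref{lem:selection} provides a measurable choice, and Lemma~\ref{lem:kyp} completes the proof.
\end{proof}

\noindent Thus any sparsity pattern, symmetry, sign pattern, or family of slope bounds that is shared by the Jacobians of $\varphi$ is kept by the passive linear system. We record the time-invariant case separately.

\begin{corollary}
In the situation of Theorem~\ref{thm:lipschitz}, suppose that $\varphi$ and $Q$ do not depend on $t$. Then $S$ can be chosen constant. In particular, if $\varphi$ is continuous and coincides with linear maps $S_1,\dots,S_K$ on finitely many polyhedral cones that cover $\R^N$, then some convex combination of $S_1,\dots,S_K$ is passive with storage function $V_Q$.
\end{corollary}

\begin{proof}
The conditions $S\in\mathcal D(t)$ and $\mathcal K_Q(t,S)\le0$ in the previous proof do not depend on $t$. In the piecewise linear case, $\mathrm D\varphi$ takes only the values $S_1,\dots,S_K$ outside a null set, so $\mathcal D(t)$ lies in their convex hull.
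\end{proof}

\noindent The convex hull in the definition of $\partial\varphi(t,0)$ cannot be omitted.

\begin{example}
Let $m=0$, $n=2$, and $f(x)=-g(\theta)x$, where $\theta$ is the polar angle of $x$ and $g(\theta)\coloneqq\dist(\theta,\frac\pi4\mathbb Z)$. This vector field is Lipschitz, and $\frac12\norm x^2$ is a storage function. Wherever $f$ is differentiable, its Jacobian is $-gI-g'e_\varrho e_\theta^\top$, where $e_\varrho,e_\theta$ is the polar frame and $\abs{g'}=1$. The symmetric part has the eigenvalue $\frac12-g\ge\frac12-\frac\pi8>0$. Hence $\frac12\norm x^2$ is not a storage function for any Jacobian of $f$, nor for any limit of Jacobians.
\end{example}

\section{Conclusion}

We have characterized the matrix functions that induce storage functions of LTV systems by their upper semicontinuity and the local integrability of one explicit function, which is also the least possible norm of the state matrix. The same class arises from nonlinear Carath\'eodory equations, and from the quadratic parts of storage functions of nonlinear systems with linear growth. Together with \cite{MorH24}, this gives a statement in both directions: quadratic energies suffice for linear dynamics, and linear dynamics suffice for quadratic energies.

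When the storage function has a quadratic part, the linear system can be chosen in the same norm-bounded sector as the nonlinear one or, for real Lipschitz systems, in the generalized Jacobian. For sectors, the assumption of a quadratic part cannot be removed. We do not know whether a passive Lipschitz system without such a storage function still has some passive time-varying selection of its generalized Jacobian.

\begin{thebibliography}{99}

\bibitem{AliB06} C.~D. Aliprantis and K.~C. Border. \emph{Infinite Dimensional Analysis}. 3rd ed. Springer, 2006.

\bibitem{CheGHMM24} K.~Cherifi, H.~Gernandt, D.~Hinsen, V.~Mehrmann, and R.~Morandin. Relationship between dissipativity concepts for linear time-varying port-Hamiltonian systems. arXiv:2412.16396, 2024.

\bibitem{Cla83} F.~H. Clarke. \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.

\bibitem{DetS02} H.~Dette and W.~J. Studden. Matrix measures, moment spaces and Favard's theorem for the interval $[0,1]$ and $[0,\infty)$. \emph{Linear Algebra Appl.} 345 (2002), 169--193.

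\bibitem{Fer96} E.~Feron. Quadratic stabilizability of switched systems via state and output feedback. Technical Report CICS-P-468, MIT, 1996.

\bibitem{FucC95} C.~A. Fuchs and C.~M. Caves. Mathematical techniques for quantum communication theory. \emph{Open Syst. Inf. Dyn.} 3 (1995), 345--356.

\bibitem{GahA94} P.~Gahinet and P.~Apkarian. A linear matrix inequality approach to $H_\infty$ control. \emph{Internat. J. Robust Nonlinear Control} 4 (1994), 421--448.

\bibitem{HilM80} D.~J. Hill and P.~J. Moylan. Dissipative dynamical systems: basic input-output and state properties. \emph{J. Franklin Inst.} 309 (1980), 327--357.

\bibitem{HolB80} C.~V. Hollot and B.~R. Barmish. Optimal quadratic stabilizability of uncertain linear systems. \emph{Proc. 18th Allerton Conference on Communication, Control and Computing}, 1980.

\bibitem{HuL02} T.~Hu and Z.~Lin. Exact characterization of invariant ellipsoids for single input linear systems subject to actuator saturation. \emph{IEEE Trans. Automat. Control} 47 (2002), 164--169.

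\bibitem{MorH24} R.~Morandin and D.~Hinsen. Dissipative energy functionals of passive linear time-varying systems. arXiv:2412.16347, 2024.

\bibitem{Pet85} I.~R. Petersen. Quadratic stabilizability of uncertain linear systems: existence of a nonlinear stabilizing control does not imply existence of a linear stabilizing control. \emph{IEEE Trans. Automat. Control} 30 (1985), 291--293.

\bibitem{Pet87} I.~R. Petersen. A stabilization algorithm for a class of uncertain linear systems. \emph{Systems Control Lett.} 8 (1987), 351--357.

\bibitem{RobS90} J.~B. Roberts and P.~D. Spanos. \emph{Random Vibration and Statistical Linearization}. Wiley, 1990.

\bibitem{Sch17} A.~van der Schaft. \emph{$L_2$-Gain and Passivity Techniques in Nonlinear Control}. 3rd ed. Springer, 2017.

\bibitem{Wil72} J.~C. Willems. Dissipative dynamical systems, Part I: General theory. \emph{Arch. Ration. Mech. Anal.} 45 (1972), 321--351.

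\end{thebibliography}

\appendix

\section{Appendix}

In Sections~\ref{sec:sector} and~\ref{sec:lipschitz} we differentiate uncountably many integral inequalities at the same time. The following lemma shows that one exceptional null set serves for all of them.

\begin{lemma}\label{lem:lebesgue}
Let $\ell\in L^1_\loc(\T)$ be nonnegative, let $\mathcal Z$ be a finite-dimensional normed space, and let $k:\T\times\mathcal Z\to\R$ satisfy $k(\cdot,\zeta)\in L^1_\loc(\T)$ for all $\zeta$. Suppose that on each bounded subset of $\mathcal Z$ the function $k(r,\cdot)$ is Lipschitz with constant $c\,\ell(r)$, where $c$ depends only on the subset. Then for a.e.~$t\in\T$ it holds that
\[
\lim_{s\to t^-}\frac{\eta(s,t)}{t-s}\int_s^t\ell\td r=0
\qquad\text{and}\qquad
\lim_{s\to t^-}\frac1{t-s}\int_s^tk(r,\zeta)\td r=k(t,\zeta)\quad\text{for all }\zeta\in\mathcal Z .
\]
\end{lemma}

\begin{proof}
Let $\mathcal Z_0\subseteq\mathcal Z$ be countable and dense. Almost every $t$ is a Lebesgue point of $\ell$ and of all $k(\cdot,\zeta_0)$ with $\zeta_0\in\mathcal Z_0$. At such a point the first limit holds because $\eta(s,t)\to0$. For $\zeta\in\mathcal Z$ and $\zeta_0\in\mathcal Z_0$ with $\norm{\zeta-\zeta_0}\le1$ we have
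\[
\limsup_{s\to t^-}\,\abs*{\frac1{t-s}\int_s^tk(r,\zeta)\td r-k(t,\zeta)}\le2c\,\ell(t)\norm{\zeta-\zeta_0},
\]
with $c$ independent of $\zeta_0$. The second limit follows by letting $\zeta_0\to\zeta$.
\end{proof}

\noindent We also need pointwise solutions of matrix inequalities to depend measurably on time.

\begin{lemma}\label{lem:selection}
Let $\mathcal D(t)\subseteq\K^{p,q}$, $t\in\T$, be nonempty compact sets such that $t\mapsto\dist(\Delta,\mathcal D(t))$ is measurable for every $\Delta$. Let $M(t,\Delta)$ be Hermitian, measurable in $t$, and continuous in $\Delta$. If for a.e.~$t$ there is $\Delta\in\mathcal D(t)$ with $M(t,\Delta)\le0$, then there is a measurable function $\Delta(\cdot)$ with $\Delta(t)\in\mathcal D(t)$ and $M(t,\Delta(t))\le0$ for a.e.~$t$.
\end{lemma}

\begin{proof}
The assumption on the distances means that $\mathcal D$ is weakly measurable. By the measurable maximum theorem \cite[Theorem 18.19]{AliB06}, a function that is measurable in $t$ and continuous in $\Delta$ has a measurable minimizer over any weakly measurable family of nonempty compact sets. We apply this to $\lambda_{\max}(M(t,\Delta))$, whose minimum over $\mathcal D(t)$ is nonpositive almost everywhere.
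\end{proof}

\end{document}
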